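# Randomly Shifted Lattice Rules with Importance Sampling for Long Bonds: The Minimax Rate under the Standard Construction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Randomly shifted lattice rules with importance sampling can price a bond of fixed maturity with an error close to $N^{-1}$. We determine how much of this rate survives uniformly in the maturity. We consider the Rendleman–Bartter model with fixed volatility, any curve of expected rates below a fixed bound, and the standard construction of Brownian motion. The influence of late variables decays exponentially, yet no lattice chosen independently of the curve improves the Monte Carlo exponent. The minimax root mean square error is $N^{-1/2-\exp(-\Theta(\log^*N))}$, where $\log^*$ is the inverse of the tower function. This holds without importance sampling and with optimal drift importance sampling. The lower bound also holds for Laplace importance sampling with the symmetric square root. For a flat curve and prime $N$, we prove a lower bound $N^{-1/2-o(1)}$ for almost all generating vectors at a suitable maturity. For the first two estimators, a Brownian bridge on dyadic blocks restores a polynomial gain over Monte Carlo.

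**Keywords:** importance sampling; lattice rules; lower bounds; bond valuation

**MSC:** 65C05; 65D32; 91G60

## 1. Introduction

The price of a bond is a Gaussian integral whose dimension is the number of interest periods. Monte Carlo (MC) methods estimate it with a root mean square error (RMSE) of order $N^{-1/2}$ at every maturity. Quasi-Monte Carlo methods often do better, by an amount that depends on how the Brownian path is generated [1]. For randomly shifted lattice rules, the theory of Nichols and Kuo [2] gives rates close to $N^{-1}$. Its constants are independent of the dimension if the mixed derivatives of the integrand decay sufficiently fast.

Two common forms of importance sampling (IS) are optimal drift IS (ODIS) and Laplace IS (LapIS). They were analyzed for scrambled nets in [3] and for lattice rules by Wang and Zheng [4]. For the Rendleman–Bartter bond, Theorem 4 of [4] states the rate $N^{-1+1/\alpha^2+\delta}$ under a condition on $\alpha$ that tightens as the maturity grows. The choice of weights and the effect of other path constructions are left open there. Rates in fixed dimension under boundary growth conditions are given in [5], and dimension-independent rates for IS under summability conditions in [6]. Wang and Sloan [7] compared path constructions through upper bounds for a model problem. Ouyang, Dick and Ye [8] obtained nearly first-order rates with the Brownian bridge, uniformly in the number of steps on a fixed horizon. The lower bounds for lattice rules known to us, such as that of [9], concern unit balls of function spaces and do not apply to a given family of bonds.

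This study shows that the dependence on the maturity cannot be removed by a better lattice. We allow the expected rates to vary with time below a fixed bound, and we require one distribution of lattices to serve all such curves. For the standard construction, with no IS or with ODIS, the best uniform exponent is
$$\tfrac12+\exp(-\Theta(\log^*N)).$$
Here $\log^*N$ is the number of times the logarithm must be applied to $N$ to reach a value at most one. The lower bound covers lattices of every rank, and hence every curve-independent choice of weights in a component-by-component search. It uses a dyadic version of Pajor's form of the Sauer–Shelah lemma [10]; see [11] for a related counting argument on trees. The upper bound uses random primes and conditioned generating vectors as in [9], together with the smoothing effect of integrating out variables [12].

Section 2 introduces the model and the estimators. Section 3 proves the two bounds. Section 4 treats the flat curve of [4] and the Brownian bridge, and Section 5 concludes.

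## 2. Preliminary

Throughout, $\sigma>0$ and $\bar r>0$ are fixed. Positive constants $c,C$ depend only on these numbers and may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Phi$ acts on vectors componentwise.

### 2.1. Randomly Shifted Lattice Rules

A lattice with at most $N$ points is a subgroup $\Lambda$ of $\mathbb R^d/\mathbb Z^d$ of order at most $N$. It has rank 1 if it is cyclic. Its dual
$$\Gamma=\{h\in\mathbb Z^d:h\cdot x\in\mathbb Z\text{ for all }x\in\Lambda\}$$
has index $|\Lambda|$ in $\mathbb Z^d$. For integrable $F$ and a uniform shift $\Delta$, the estimator $|\Lambda|^{-1}\sum_{x\in\Lambda}F(x+\Delta)$ is unbiased. Its variance, possibly infinite, is [13]
$$V(\Lambda,F)=\sum_{h\in\Gamma\setminus\{0\}}|\hat F(h)|^2,\qquad \hat F(h)=\int_{(0,1)^d}F(u)e^{-2\pi ih\cdot u}\,du.\tag{1}$$

For a function $f$ on $\mathbb R^d$ we write $F=f\circ\Phi^{-1}$. Suppose that $d=1$, $h\ne0$, and $f,f'$ grow at most exponentially. Integration by parts gives
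$$\hat F(h)=\frac1{2\pi ih}\int_{\mathbb R}f'(x)\big(e^{-2\pi ih\Phi(x)}-1\big)\,dx.\tag{2}$$
Since $\sin^2(\pi h\Phi(x))\le(\pi|h|e^{-x^2/2})^{1/4}$, the Cauchy–Schwarz inequality yields a bound of the type used in [2]:
$$|\hat F(h)|^2\le C|h|^{-7/4}\int_{\mathbb R}|f'(x)|^2e^{-x^2/16}\,dx.\tag{3}$$

### 2.2. The Bond Model

A *curve* is a vector $a\in[0,\bar r]^{d+1}$. Let $z\sim N(0,I_d)$. The standard construction sets $B_k=z_1+\dots+z_k$. The price of a zero-coupon bond is $\mathbb E\,G(z)$, where
$$G(z)=\prod_{k=0}^d\frac1{1+r_k},\qquad r_k=a_k\exp(\sigma B_k-k\sigma^2/2).\tag{4}$$
Thus $a_k=\mathbb E\,r_k$. The flat curve $a_k\equiv r_0$ gives the model of [4]. Letting $a_k$ vary is the usual way to fit a lognormal model to market yields [14].

### 2.3. Importance Sampling

The proposal $N(\mu,LL^T)$ gives the integrand
$$f(z)=\det(L)\,G(\mu+Lz)\exp\big(\tfrac12|z|^2-\tfrac12|\mu+Lz|^2\big).$$
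The mode $\mu_*$ of the strictly concave function $\log G(z)-|z|^2/2$ and the Laplace covariance $\Sigma_*$ satisfy
$$\mu_*=-\sigma\sum_{k=1}^dq_k\mathbf 1_k,\qquad \Sigma_*^{-1}=I+\sigma^2\sum_{k=1}^dq_k(1-q_k)\mathbf 1_k\mathbf 1_k^T.\tag{5}$$
Here $\mathbf 1_k$ is the indicator vector of $\{1,\dots,k\}$, and $q_k=r_k/(1+r_k)$ is evaluated at $\mu_*$. Since $\mu_*\le0$, we have $q_k\le\bar re^{-k\sigma^2/2}$ and $|\mu_{*j}|\le Ce^{-cj}$.

We consider three estimators:

- **NONE:** $\mu=0$ and $L=I$.
- **ODIS:** $\mu=\mu_*$ and $L=I$.
- **LapIS:** $\mu=\mu_*$ and $L=\Sigma_*^{1/2}$, the symmetric square root.

For NONE and ODIS, write $f(z)=G(z+\mu)w(z)$ with $w=\prod_je^{-\mu_jz_j-\mu_j^2/2}$. Put $a_k=\mu_k=0$ for $k>d$. Let $G_K$, $w_K$ and $f_K$ retain only the factors with index at most $K$. Then
$$0\le G_K-G\le\sum_{k>K}r_k^{1/8},\qquad r_k(z+\mu)\le r_k(z),\qquad \mathbb E\,r_k^{1/2}\le Ce^{-k\sigma^2/8}.$$
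Moreover, $\mathbb E\,w^4\le C$ and $\mathbb E(w-w_K)^2\le C\sum_{j>K}\mu_j^2$. By Hölder's inequality there is a constant $\gamma\in(0,1)$ such that, for every maturity and curve,
$$\|F-F_K\|_2^2\le Ce^{-\gamma K}.\tag{6}$$

## 3. Main Results

For each estimator, define the minimax RMSE
$$e(N)=\sup_{d\ge1}\ \inf_\Lambda\ \sup_{a\in[0,\bar r]^{d+1}}\big(\mathbb E_\Lambda V(\Lambda,F)\big)^{1/2}.$$
The infimum is over random lattices with at most $N$ points, independent of the shift. Deterministic lattices are included. The distribution of $\Lambda$ may depend on $d$, $\sigma$ and $\bar r$, but not on the curve.

**Theorem 1.** *Under the standard construction, the following hold for all sufficiently large $N$.*

*(a) For NONE, ODIS and LapIS,*
$$e(N)\ge N^{-1/2-\exp(-c\log^*N)}.$$
*This bound already holds for one maturity $d=o(\log N)$ and curves whose only nonzero entry is $a_d$.*

*(b) For NONE and ODIS,*
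$$e(N)\le N^{-1/2-\exp(-C\log^*N)},$$
*and a random rank-1 lattice achieves this bound.*

### 3.1. The Lower Bound

For a scale $H$ and an integer $h$, define the cost
$$\kappa_H(h)=\begin{cases}\log(h/H),&h\ge H,\\ H^2+\log(1+|h|),&h<H.\end{cases}$$
The cost of a vector is the sum of the costs of its entries. We show that every dual lattice contains many cheap vectors at some scale, and that cheap vectors carry large Fourier coefficients.

Let $\Gamma\subset\mathbb Z^d$ have index at most $N$. For $H$ a power of two, let $\nu(H)$ be the largest number of points of $\Gamma$ in an integer translate of $\{0,\dots,H-1\}^d$. Put
$$\chi(H)=\log\big(N\nu(H)H^{-d}\big).$$
Averaging over translates gives $\chi\ge0$, and clearly $\chi\le\log N$. Subdividing cubes shows that $\chi$ is nonincreasing.

**Lemma 1.** *Let $H\ge4$ be a power of two, $H'=2^{H^2}$ and $D=\chi(H)-\chi(H')$. Then $\Gamma$ contains at least $\nu(H)$ vectors with $\kappa_H(h)\le C_1(d+D)$, where $C_1\ge1$ is an absolute constant.*

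**Proof.** Cut a cube of side $H'$ containing $\nu(H')$ points of $\Gamma$ into cells of side $H$. At least $\nu(H')/\nu(H)=(H'/H)^de^{-D}$ cells are occupied. Sort the cell indices into residue classes modulo $4\mathbb Z^d$, and keep a class with the most occupied cells. These cells are indexed by a set
$$A\subset\{0,\dots,M-1\}^d,\qquad M=H'/(4H),\qquad|A|\ge M^de^{-D}.$$

A *symbol* $I$ is either a dyadic subinterval of $\{0,\dots,M-1\}$ of length $|I|\ge2$, or a star, for which we set $|*|=M$. We say that $A$ *realizes* a pattern $(I_1,\dots,I_d)$ if there are $x,x'\in A$ such that, whenever $I_j\ne*$, $x_j$ lies in the left half of $I_j$ and $x'_j$ in the right half.

Every set $A$ realizes at least $|A|$ patterns. For $d=1$, a nonempty set realizes the star and the $|A|-1$ branching nodes of its binary tree. For $d>1$, let $A_t$ be the slice with last coordinate $t$. For a pattern $P$ of length $d-1$, let $T(P)$ be the set of $t$ for which $A_t$ realizes $P$. If $T(P)$ realizes $I$ through $t,t'$, then $A$ realizes $(P,I)$: take the left witness from $A_t$ and the right witness from $A_{t'}$. By induction, $A$ realizes at least $\sum_P|T(P)|\ge\sum_t|A_t|=|A|$ patterns.

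Summing over symbols gives
$$\sum_I|I|^{1/2}\le M\sum_{l\ge1}2^{-l/2}+M^{1/2}<4M.$$
Hence the sum of $\prod_j|I_j|^{1/2}$ over all patterns is less than $(4M)^d$. Some realized pattern therefore satisfies
$$\prod_j|I_j|\le16^de^{2D}.\tag{7}$$

Subtracting points of $\Gamma$ in its two witness cells gives $v\in\Gamma$ with $3H<v_j<4H|I_j|$ if $I_j\ne*$, and $|v_j|<H'$ otherwise. Taking differences within a fullest cube of side $H$ gives $\nu(H)$ vectors $u\in\Gamma\cap(-H,H)^d$. Consider $h=v+u$. An entry without a star costs at most $\log(5|I_j|)$. An entry with a star costs at most $H^2+\log(1+2H')\le C\log M$. The claim follows from (7). $\square$

Next, define the entire functions
$$m_h(s)=\int_{\mathbb R}e^{sx-2\pi ih\Phi(x)}\phi(x)\,dx,\qquad |m_h(s)|\le e^{(\operatorname{Re}s)^2/2}.\tag{8}$$
The following lemma is proved in Appendix A.

**Lemma 2.** *The following hold with absolute constants.*

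*(a) If $W\ge1$, $0\le\alpha\le W$ and $h\in\mathbb Z$, then*
$$\frac1W\int_W^{2W}\log|m_h(\alpha+i\omega)|\,d\omega\ge-C\big(W^2+\log(1+|h|)\big).$$

*(b) There are $c_0\in(0,1)$ and $C_0$ with the following property. Suppose that $\alpha\ge0$, $\omega\ge e^{C_0(1+\alpha^2)}$, and $2\pi h\phi(\zeta)=\omega$ with $2\le\zeta\le c_0\omega$. Then*
$$|m_h(\alpha+i\omega)|\le C\frac{\sqrt\omega}{h\sqrt\zeta}\,e^{\alpha\zeta}.$$
*If also $\alpha\ge1$, the reverse inequality holds with $c$ in place of $C$.*

We now define the test bonds. Put $b=2\sigma^2+1$ and let $y\in[-d^2,-bd]$. Set $q=0$ for NONE, and $q=e^y/(1+e^y)$ for ODIS and LapIS. Take
$$a_0=\dots=a_{d-1}=0,\qquad a_d=\exp(y+\sigma^2dq+\sigma^2d/2).$$
Then $a_d\le e^{-d}\le\bar r$ for large $d$. By (5), $\mu=-\sigma q\mathbf 1_d$ and $L=I+(\tau-1)\mathbf 1_d\mathbf 1_d^T/d$. Here $\tau=(1+\sigma^2dq(1-q))^{-1/2}$ for LapIS, and $\tau=1$ otherwise. The integrand depends only on $t=z_1+\dots+z_d$:
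$$f_y(t)=\frac{w(y,t)}{1+e^{y+\sigma\tau t}},\qquad w(y,t)=\tau\exp\frac{t^2-(\tau t-\sigma qd)^2}{2d}.\tag{9}$$
Let $F_y$ be the corresponding function on the unit cube.

**Lemma 3.** *There is a constant $C_2$ with the following property. If*
$$Y\ge d,\qquad\exp\big(C_2(Y/d)^2\big)\le H\le d,\qquad\kappa_H(h)\le Y,$$
*then $h\ne0$ and*
$$\int_{-d^2}^{-bd}|\hat F_y(h)|^2\,dy\ge H^{-d}e^{-C_2Y}.$$

**Proof.** The zero vector costs $dH^2>Y$, so $h\ne0$. Put $\beta=Y/d\ge1$ and $W=He^{-\zeta_0^2}$. The constant $\zeta_0\ge2$ is chosen in Step 2 and depends only on $\sigma$. We choose $C_2$ last, so we may assume that $W$ and $d$ are large and that $W\ge e^{C\beta^2}$ for any fixed $C$.

*Step 1: exponentials.* Let $c_1=c_0^2/16$. Call $j$ *regular* if $H\le h_j\le He^{c_1W^2}$. An irregular entry costs at least $c_1W^2$, so there are at most $Y/(c_1W^2)\le d/2$ of them. For each of them, $W^2+\log(1+|h_j|)$ is at most an absolute constant times its cost.

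For regular $j$ and $\omega\in[W/2,3W]$, the positive solution of $2\pi h_j\phi(\zeta)=\omega$ satisfies
$$\zeta^2=2\log(\sqrt{2\pi}\,h_j/\omega).$$
It lies in $[\zeta_0,c_0\omega]$ and differs by at most one from its value $\zeta_j$ at $\omega=W$. Define
$$S=\sum_{j\text{ regular}}\zeta_j,\qquad U=\prod_{j\text{ regular}}\frac{\sqrt W}{h_j\sqrt{\zeta_j}},\qquad m(s)=\prod_{j=1}^dm_{h_j}(s).$$
Since $\zeta_j\le\zeta_j^2=2\kappa_H(h_j)+2\zeta_0^2+\log2\pi$, we have
$$\zeta_0d/2\le S\le CY,\qquad U\ge H^{-d/2}e^{-CY}.\tag{10}$$

Apply Lemma 2(b) to the regular entries and (8) to the others. With an absolute constant $C_3$, which in particular does not depend on $\zeta_0$,
$$|m(\alpha+i\omega')|\le Ue^{\alpha S+C_3Y}\qquad(\alpha\in\{0,2\beta\},\ \omega'\in[W/2,3W]).\tag{11}$$
Next, sum Lemma 2(a) over the irregular entries, and use the lower bound of Lemma 2(b) for the regular ones. After enlarging the absolute constant $C_3$, we obtain some $\omega\in[W,2W]$ with
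$$|m(\beta+i\omega)|\ge Ue^{\beta S-C_3Y}.\tag{12}$$

*Step 2: localization.* Put $v=d/W\ge1$, and define
$$\psi_u(t)=\exp\Big(i\omega t-\frac{(t-u)^2}{2v}\Big),\qquad A(u)=\mathbb E\big[\psi_u(B_d)e^{-2\pi ih\cdot\Phi(z)}\big].$$
We have $\int A(u)e^{\beta u}du=\sqrt{2\pi v}\,e^{\beta^2v/2}m(\beta+i\omega)$. Hence, by (12),
$$\int_{\mathbb R}|A(u)|e^{\beta(u-S)}\,du\ge Ue^{-C_3Y}.\tag{13}$$

For real $\alpha$, the identity
$$e^{-x^2/(2v)}=\sqrt{\frac v{2\pi}}\int_{\mathbb R}e^{v(\alpha+i\xi)^2/2+(\alpha+i\xi)x}\,d\xi$$
gives
$$|A(u)|\le e^{-\alpha u+\alpha^2v/2}\,\mathbb E_\xi|m(\alpha+i\omega+i\xi)|,\qquad\xi\sim N(0,1/v).$$
Let $\alpha\in\{0,2\beta\}$, so that $\alpha^2v/2\le d$. By (8) and (10), the event $|\xi|>W/2$ contributes at most $2e^{2\beta^2d-Wd/8}\le U$ to this expectation. On its complement we use (11). The two values of $\alpha$ together give
$$|A(u)|e^{\beta(u-S)}\le Ue^{(C_3+2)Y-\beta|u-S|}.$$
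Thus the region $|u-S|>(2C_3+4)d$ contributes at most half of the right side of (13).

Choose $\zeta_0$ so that $\sigma(\zeta_0/2-2C_3-4)\ge b+2$. By (10), and since $Y\le d\sqrt{\log d}$, there is a point $u$ with
$$(b+2)d\le\sigma u\le d^2/2,\qquad|A(u)|\ge H^{-d/2}e^{-CY}.\tag{14}$$

*Step 3: writing $\psi_u$ as a combination of bonds.* On $\operatorname{Re}y\le-d$, the functions $q$ and $\tau$ are holomorphic and $2\pi i$-periodic, and $|q|+|\tau-1|+|\tau'|\le e^{-d/2}$. Hence $w(y,t)=1+o(1)$ for complex $|t|\le d^3$, uniformly as $d\to\infty$.

Let $R_\rho$ be the rectangle $|\operatorname{Re}y+\sigma u|\le\rho$, $0\le\operatorname{Im}y\le2\pi$. By (14), real parts in $R_{2d}$ lie in $[-d^2,-bd]$. On $R_{2d}$ define
$$\theta(y)=\frac{i\pi-y}{\sigma\tau(y)},\qquad\Theta(y)=\frac{\sigma\tau(y)\theta'(y)\,\psi_u(\theta(y))}{w(y,\theta(y))}.$$
We have $\theta=(i\pi-y)/\sigma+o(1)$ and $\sigma\tau\theta'=-1+o(1)$. Therefore $|\Theta|\le e^{CW}$ on $R_{2d}$, and $|\Theta|\le e^{-cWd}$ where $|\operatorname{Re}y+\sigma u|\ge d$.

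Fix a real $t$ with $|t|\le d^3$. Choose $\rho\in\{d,2d\}$ at distance at least one from $\sigma|t-u|$. The denominator in (9) equals $1-e^{X(y)}$, where
$$X(y)=\sigma\tau(y)\big(t-\theta(y)\big)=y+\sigma t-i\pi+o(1).$$
It is bounded away from zero on $\partial R_\rho$, and inside it vanishes only where $X=0$. By Rouché's theorem there are two cases.

- If $\sigma|t-u|<\rho$, there is exactly one zero. There $\theta(y)=t$, and $f_y(t)\Theta(y)$ has residue $\psi_u(t)$.
- If $\sigma|t-u|>\rho$, there is no zero, and $|\psi_u(t)|\le e^{-cWd}$.

In both cases, the residue theorem and the periodicity of $f_y$ give
$$\psi_u(t)=\frac1{2\pi i}\int_{-\sigma u-d}^{-\sigma u+d}f_y(t)\big[\Theta(y)-\Theta(y+2\pi i)\big]\,dy+O(e^{-cWd}).$$

Set $t=B_d$, multiply by $e^{-2\pi ih\cdot\Phi(z)}$, and take expectations. We have $\mathbb P(|B_d|>d^3)\le2e^{-d^5/2}$ and $\mathbb E f_y(B_d)^2\le\mathbb E\,w(y,B_d)^2\le C$. By Cauchy–Schwarz, the event $|B_d|>d^3$ is absorbed in the error term. Hence
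$$|A(u)|\le e^{CW}\int_{-d^2}^{-bd}|\hat F_y(h)|\,dy+Ce^{-cWd}.$$
By (14), the last term is at most $|A(u)|/2$. Since $W\le d\le Y$, another application of Cauchy–Schwarz completes the proof. $\square$

**Proof of Theorem 1(a).** Put
$$C_4=C_1C_2+2,\qquad\vartheta=1-1/C_4,\qquad n=\lfloor\tfrac13\log^*N\rfloor,\qquad d=\lceil\vartheta^n\log N\rceil.$$
Let $H_0$ be the least power of two exceeding $\exp(4C_2C_1^2\vartheta^{-2n})$, and let $H_{i+1}=2^{H_i^2}$. Since $H_{i+1}\le e^{e^{H_i}}$, we have $\log^*H_n\le2n+\log^*n+O(1)$. Also $\log^*d\ge\log^*N-2$, because $d\ge\log\log N$. Hence $H_n\le d$ for large $N$.

Fix any lattice with at most $N$ points, and write $\chi_i=\chi(H_i)$. Let $\bar V$ be the average of $V(\Lambda,F_y)$ over $y\in[-d^2,-bd]$. For $i<n$, the number $Y=C_1(d+\chi_i-\chi_{i+1})$ satisfies $Y/d\le2C_1\vartheta^{-n}$. So Lemma 3 applies to the vectors supplied by Lemma 1, and (1) gives
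$$\bar V\ge d^{-2}\nu(H_i)H_i^{-d}e^{-C_2Y}\ge\frac1N\exp\big(\chi_i-C_4(\chi_i-\chi_{i+1})-C_4d\big).$$

For some $i<n$ we have $\chi_i-C_4(\chi_i-\chi_{i+1})\ge-C_4d$. Otherwise $\chi_{i+1}<\vartheta\chi_i-d$ for every $i<n$, which gives $\chi_n<\vartheta^n\log N-d\le0$, a contradiction.

Thus $\bar V\ge N^{-1}e^{-2C_4d}$ for every lattice. Averaging over a random lattice, we find one test bond with RMSE at least $N^{-1/2}e^{-C_4d}$. The definition of $d$ gives the claim. $\square$

**Remark 1.** Since $d=o(\log N)$, no bound of the form $C^dN^{-1/2-\eta}$ with $\eta>0$ can hold for all maturities and curves. Even a constant that grows exponentially with the maturity is insufficient.

### 3.2. The Upper Bound

In this subsection the estimator is NONE or ODIS. For a set $J$ of indices, let $h_J$ be the restriction of $h$ to $J$, and put $\Pi_J(h)=\prod_{j\in J}(1+|h_j|)$.

**Lemma 4.** *Let $\rho_j\in(0,1]$ and $\|\mu\|_1\le C$. Suppose that, for every real $x$, the function $f$ extends holomorphically to the polydisc $|z_j-x_j|\le\rho_j$ and is bounded there by $Me^{-\mu\cdot x}$. Then, for every $J$,*
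$$\sum_h|\hat F(h)|^2\Pi_J(h)^{1/2}\le CM^2\prod_{j\in J}\big(C\rho_j^{-2}\big).$$

**Proof.** In one variable, (3) for $h\ne0$ and Cauchy–Schwarz for $h=0$ give
$$\sum_h(1+|h|)^{1/2}|\hat F(h)|^2\le C\int_{\mathbb R}(|f|^2+|f'|^2)e^{-x^2/16}\,dx.$$
Apply this successively in the variables of $J$, and use Parseval's identity in the others. For $u\subset J$, Cauchy's estimate bounds the mixed derivative $\partial_uf(x)$ by $Me^{-\mu\cdot x}\prod_{j\in u}\rho_j^{-1}$. The remaining Gaussian integral is at most $C^{|J|}e^{16|\mu|^2}$. Summing over $u$ gives the claim. $\square$

Let $J(\ell)$ be the set of multiples of $\ell$ in $\{1,\dots,K\}$.

**Lemma 5.** *There is a constant $C_5\ge3$ such that, for every nonempty $J$ with $J(\ell)\subset J\subset\{1,\dots,K\}$,*
$$\sum_{h:\,h_{J(\ell)}=0}|\hat F_K(h)|^2\Pi_J(h)^{1/2}\le(C_5\ell)^{2|J|}.$$

**Proof.** These are the Fourier coefficients of the function obtained by integrating out the variables in $J(\ell)$, namely
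$$\prod_{j\notin J(\ell)}e^{-\mu_jz_j-\mu_j^2/2}\int G_K(z+\mu)\prod_{j\in J(\ell)}\phi(z_j+\mu_j)\,dz_{J(\ell)}.$$
Perturb each remaining variable by $\delta_j$, where $|\delta_j|\le\min(1,1/\sigma)/\ell$. For real $\delta$, substitute $z_j\mapsto z_j-s_j$ in each integration variable, with $s_j=\sum_{j-\ell<i<j}\delta_i$. After this substitution, every $B_k$ is changed by a sum of fewer than $\ell$ of the $\delta_i$.

The resulting formula is holomorphic in $\delta$. Indeed, $|\arg r_k|\le1$ whenever $r_k\ne0$, so $|G_K|\le1$. Also $|s_j|\le1$, so each shifted density has $L^1$ norm at most $e^{1/2}$. Lemma 4 now applies with $\rho_j=c/\ell$ and $M=C^{1+|J(\ell)|}$. $\square$

**Proof of Theorem 1(b).** We may add unused variables, since a lattice rule projects to a lattice rule with no more points.

*Parameters.* Let $\ell_0=1$, let $\ell_1$ be a large power of four, and put $\ell_{i+1}=2^{\sqrt{\ell_i}}$ for $i\ge1$. Let $K$ be the largest power of two not exceeding $\varepsilon\log N$. Let $n$ be the last index with $\ell_n\le K$. The sets $J_i=J(\ell_i)$ are nested, and $J_{n+1}=\emptyset$. Define
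$$P_i=\exp(\gamma K64^{-i})\quad(1\le i\le n),\qquad P_0=N/(P_1\cdots P_n).$$

Choose $\ell_1$ so large that $\sqrt{\ell_i}\ge\max(\log C_5,64^{i+1}/\gamma)$ for all $i\ge1$. Then choose $\varepsilon$ small. For $0\le i\le n$ we obtain
$$(C_5\ell_{i+1})^{2|J_i|}\le P_i^{1/16},\qquad P_{i+1}\cdots P_n\le P_i^{1/32}.\tag{15}$$
For $i\ge1$, the first inequality holds because the logarithm of its left side is at most $4K/\sqrt{\ell_i}$. For $i=0$, both follow from the choice of $\varepsilon$. Since $\ell_{i+2}\ge e^{\ell_i}$, we also have
$$n\le C\log^*N,\qquad\log P_n\ge e^{-C\log^*N}\log N.\tag{16}$$

*The lattice.* Let $\mathcal A_i$ be the set of nonzero $h$ supported in $J_i$ with $\Pi_{J_i}(h)\le P_i^{1/4}$. Since $\sum_{h\in\mathbb Z}(1+|h|)^{-2}<3$, (15) gives
$$|\mathcal A_i|\le3^{|J_i|}P_i^{1/2}\le P_i/4.$$
Independently for each $i$, draw a uniform prime $p_i\in(P_i/2,P_i]$. Then draw $g_i$ uniformly among the vectors modulo $p_i$ with $h\cdot g_i\not\equiv0$ for all $h\in\mathcal A_i$. For $i\ge1$ we use only vectors supported in $J_i$; the support of $g_0$ is unrestricted. In each case $\mathcal A_i$ excludes at most half of the candidates.

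Let $\Lambda$ be generated by the points $g_i/p_i$. The primes are distinct, so $\Lambda$ is cyclic, and it has at most $N$ points. A vector $h$ lies in $\Gamma$ exactly when $h\cdot g_i\equiv0\pmod{p_i}$ for every $i$.

Suppose that $\|h\|_\infty\le N^5$ and that $h$ does not vanish on the permitted support of $g_i$. A nonzero entry has at most $C\log N/\log P_i$ prime divisors exceeding $P_i/2$, and there are at least $cP_i/\log P_i$ candidate primes. If $p_i$ does not divide that entry, the congruence has probability at most $2/p_i$. Therefore
$$\mathbb P(h\cdot g_i\equiv0\bmod p_i)\le Q/P_i,\qquad Q=C\log N.\tag{17}$$

*Truncation.* Choose a power of two $K'$ with $K\le K'\le C\log N$ and $e^{-\gamma K'}\le N^{-2}$. Let $\Omega$ consist of the $h$ supported in $\{1,\dots,K'\}$ with $\|h\|_\infty\le N^5$. Apply Lemma 4 to $f_{K'}$, with radii $c/K'$ and each singleton $J$. Together with (6), this gives
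$$\sum_{h\notin\Omega}|\hat F(h)|^2\le CN^{-2}+C(K')^3N^{-5/2}\le CN^{-2}.$$
Using (6) again, and (17) with $i=0$, we get
$$\mathbb E\,V(\Lambda,F)\le\frac C{N^2}+\frac{CQe^{-\gamma K}}{P_0}+2\sum_{h\in\Omega\setminus\{0\}}|\hat F_K(h)|^2\,\mathbb P(h\in\Gamma).\tag{18}$$

*The main sum.* Only vectors supported in $J_0$ contribute. Group them by the index $i\le n$ for which $h_{J_i}\ne0$ and $h_{J_{i+1}}=0$. Such a vector can lie in $\Gamma$ only if $\Pi_{J_i}(h)>P_i^{1/4}$. By Lemma 5 and (15), the sum of $|\hat F_K(h)|^2$ over these vectors is at most $P_i^{-1/8}P_i^{1/16}=P_i^{-1/16}$. By (17), independence and (15), each lies in $\Gamma$ with probability at most
$$\frac{Q^{i+1}}{P_0\cdots P_i}\le\frac{Q^{n+1}P_i^{1/32}}N.$$
Since $P_0\ge Ne^{-\gamma K/63}$, we conclude that
$$\mathbb E\,V(\Lambda,F)\le C(n+1)Q^{n+1}P_n^{-1/32}N^{-1}.$$
By (16), $n\log Q=o(\log P_n)$, and the claim follows. $\square$

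## 4. Case Studies

### 4.1. The Flat Curve

The test bonds of Theorem 1 do not have flat curves. For the exact integrand of [4], we prove a lower bound for almost all generating vectors.

**Theorem 2.** *Let $a_k=r_0>0$ for all $k$. Use the standard construction with NONE, ODIS or LapIS. Let $N$ be a large prime and $d=\lceil10\log N/\log\log N\rceil$. For all but a fraction $o(1)$ of the vectors $g\in\mathbb Z_N^d$, the randomly shifted lattice generated by $g/N$ has RMSE at least*
$$N^{-1/2-C/\log\log N},$$
*where $C$ depends only on $\sigma$ and $r_0$.*

**Proof.** Take $\bar r=r_0$. Since $F\ge0$ and $\int F\le1$, we have $V(\Lambda,F)\ge\|F\|_2^2/N-1$. We may therefore assume that $\|F\|_2^2\le2N$.

*Step 1: an oscillating function correlated with $F$.* Put
$$\lambda=\pi/\sigma,\qquad\xi=\omega\mathbf 1_d+\lambda e_d,\qquad t_0=d\sigma/2-\sigma^{-1}\log r_0.$$
The function $A(t)=\mathbb E[G_{d-1}\,\phi(t-B_{d-1})]$ is entire and tends to zero at infinity in horizontal strips. It satisfies $\int_{\mathbb R}|A(t+is)|\,dt\le e^{s^2/2}$. Completing the square in $z_d$ gives
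$$\mathbb E\big[Ge^{i\xi\cdot z}\big]=e^{-\lambda^2/2}\int_{\mathbb R}\frac{A(t-i\lambda)e^{i\omega t}}{1+e^{\sigma(t-t_0)}}\,dt.$$
Move the contour to $\operatorname{Im}t=2\lambda$, crossing the single pole $t_0+i\lambda$. The modulus is then seen to be at least
$$cA(t_0)e^{-\lambda\omega}-Ce^{-2\lambda\omega}.$$
Restricting to paths with $|B_k-k\sigma/2|\le1$ for all $k<d$ shows that $A(t_0)\ge e^{-Cd}$. If $\omega$ is a sufficiently large constant times $d$, the modulus is therefore at least $\varepsilon=e^{-Cd}=N^{-o(1)}$, with a new constant $C$.

Let $\eta=L\xi$ and $\Psi(u)=e^{-i\eta\cdot\Phi^{-1}(u)}$. Undoing the change of measure gives
$$|\langle F,\Psi\rangle|=\big|\mathbb E[Ge^{i\xi\cdot z}]\big|\ge\varepsilon,\qquad\|\Psi\|_2=1.\tag{19}$$

*Step 2: the spectrum of $\Psi$ is diffuse.* By (5) and the inequality $0\le1-(1+x)^{-1/2}\le x$ for $x\ge0$,
$$|\eta-\xi|\le|(\Sigma_*^{-1}-I)\xi|\le C\omega\sum_kq_kk^{3/2}\le C\omega.$$
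So all but $O(1)$ entries of $\eta$ lie in $[\omega/2,2\omega]$. For such an entry, $(\Phi^{-1})'''\ge1$ and van der Corput's third-derivative estimate [15, Chapter VIII] give $|m_h(-i\eta_j)|\le C\omega^{-1/3}$. A residue class modulo $N$ has only one member with $|h|<N/2$. Using (3) for the other members, we obtain
$$\sum_{h\equiv l\bmod N}|m_h(-i\eta_j)|^2\le C\omega^{-2/3}+C\omega^2N^{-3/4}\le d^{-3/5}.$$
For the remaining entries this sum is at most one. Hence $|\hat\Psi|^2$ has mass at most $d^{-d/2}\le N^{-4}$ on each residue class modulo $N\mathbb Z^d$.

*Step 3: concentration.* For each line $\ell$ through the origin of $\mathbb Z_N^d$, let $w_\ell$ be the sum of $|\hat F(h)|^2$ over the $h$ whose residue lies in $\ell\setminus\{0\}$. Put $w'_\ell=\min(w_\ell,\varepsilon^3/N)$. We claim that $\sum_\ell w'_\ell\ge\varepsilon^2/4$.

This is clear if at least $N/\varepsilon$ lines have $w_\ell>\varepsilon^3/N$. Otherwise, those lines and the zero class carry $|\hat\Psi|^2$-mass at most $2/(N^2\varepsilon)$. They contribute at most $2/\sqrt{N\varepsilon}\le\varepsilon/2$ to the inner product in (19). The claim then follows from Cauchy–Schwarz on the other lines.

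For uniform $g$, the events $g\perp\ell$ have probability $1/N$ and are pairwise independent. Thus $X=\sum_\ell w'_\ell\mathbf 1\{g\perp\ell\}$ satisfies
$$X\le V(\Lambda,F),\qquad\mathbb EX\ge\frac{\varepsilon^2}{4N},\qquad\operatorname{Var}X\le\frac{\varepsilon^3}N\,\mathbb EX.$$
By Chebyshev's inequality, $V(\Lambda,F)\ge\varepsilon^2/(8N)$ with probability at least $1-16\varepsilon$. $\square$

**Remark 2.** We have $1/\log\log N=o(e^{-C\log^*N})$. So, with NONE or ODIS, the composite lattice of Theorem 1(b) is asymptotically more accurate on this bond than almost every lattice with a prime number $N$ of points.

### 4.2. A Brownian Bridge on Dyadic Blocks

Extend the horizon to a power of two and split it into the blocks $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. Generate the total increment of each block, and fill in the block by a Brownian bridge. The increments are then $Oz$ for an orthogonal matrix $O$. Its columns, ordered block by block, are the normalized block indicators and the Haar vectors inside the blocks. The integrand becomes $f(Oz)$.

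The next result shows that the obstruction in Theorem 1 comes from the path construction. Its proof exploits the local supports of the bridge, as in [8,16].

**Theorem 3.** *Use this construction with NONE or ODIS. For all large $N$, there is a random rank-1 lattice with at most $N$ points, chosen independently of the curve, whose RMSE is at most $N^{-1/2-c}$ for every maturity and every curve in $[0,\bar r]^{d+1}$.*

**Proof.** If $K$ is a power of two, $f_K(Oz)$ depends only on the first $K$ variables, and (6) remains valid. The exponential decay of $\mu$ gives $\|O^T\mu\|_1\le C$.

Let $s_j$ be the support length of column $j$. Its partial sums are at most $\sqrt{s_j}$ in modulus. For a given time $k$ and a given length, at most three columns have a nonzero $k$th partial sum. Hence $|\sigma\operatorname{Im}B_k|\le1$ on polydiscs of radii $\rho_j=c/s_j$ about real points.

At most $K/s+2$ of the first $K$ columns have length $s$, so $\sum_{j\le K}\log s_j\le CK$. Lemma 4 gives
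$$\sum_h|\hat F_K(h)|^2\,\Pi_{\{1,\dots,K\}}(h)^{1/2}\le C^K.$$

Take $K\asymp\log N$ with $\max(C,3)^K\le N^{1/16}$. Use only the component $g_0$ of the previous construction, with $P_0=N$. The derivation of (18) is unchanged, because $s_j\le K'$ for $j\le K'$. We obtain
$$\mathbb E\,V(\Lambda,F)\le CN^{-2}+CQN^{-1}\big(e^{-\gamma K}+N^{-1/16}\big),$$
which proves the claim. $\square$

## 5. Conclusions

Under the standard construction, randomly shifted lattice rules cannot improve the MC exponent uniformly over maturities and bounded curves, even with ODIS or symmetric LapIS. With no IS or with ODIS, the best possible gain in the exponent is $\exp(-\Theta(\log^*N))$, although the truncation error decays exponentially. A dyadic Brownian bridge turns this gain into a positive constant. These results are asymptotic, and the constants in the proofs are too large to give predictions at practical sample sizes.

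Two questions remain open. For the flat curve, we do not know whether the lower bound $N^{-1/2-o(1)}$ holds for every lattice. We also do not know the best uniform exponent over all path constructions.

## Appendix A

**Proof of Lemma 2(a).** For $h=0$, we have $m_0(s)=e^{s^2/2}$, and the claim is immediate. For $h\ne0$, we have $m_h(0)=0$. Equation (2) with $f(x)=x$ gives
$$|m_h'(0)|\ge\frac1{2\pi|h|}\int_{\mathbb R}\big(1-\cos(2\pi h\Phi(x))\big)\phi(x)\,dx=\frac1{2\pi|h|}.$$

We use Cartan's estimate [17, Chapter I, Theorem 11]. Let $u$ be holomorphic on $|s|\le2eR$, with $u(0)=1$ and $|u|\le M$, and let $0<\eta<1$. Then
$$\log|u(s)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M$$
on $|s|\le R$, outside discs whose radii sum to at most $4\eta R$.

Take $u(s)=m_h(s)/(s\,m_h'(0))$ and $R=3W$. By (8) and the maximum principle, we may take $\log M=C(W^2+\log|h|)$. The exceptional discs cover at most a fraction $24\eta$ of the segment $\alpha+i[W,2W]$. Integrating this tail bound shows that the mean of $\log|u|$ on the segment is at least $-C\log M$. Since $|s|\ge1$ there, the claim follows. $\square$

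**Proof of Lemma 2(b).** Put $R(x)=\phi(x)/\phi(\zeta)$ and $\Psi(x)=\omega x-2\pi h\Phi(x)$. Then
$$m_h(\alpha+i\omega)=\phi(\zeta)\int_{\mathbb R}R(x)e^{\alpha x}e^{i\Psi(x)}\,dx,\qquad\Psi'=\omega(1-R).$$
Let
$$M=\frac{\phi(\zeta)e^{\alpha\zeta}}{\sqrt{\zeta\omega}}=\frac{\sqrt\omega\,e^{\alpha\zeta}}{2\pi h\sqrt\zeta}.$$

Outside the two intervals $|x\mp\zeta|\le1/\zeta$, we have $|1-R|\ge c\max(1,R)$. Consider the function $Re^{\alpha x}/(1-R)$ there. Between the intervals, it is the product of $e^{\alpha x}$ and $R/(1-R)$. On the outer rays, it is the product of $Re^{\alpha x}$ and $1/(1-R)$. Each factor has at most two monotone pieces on each region. The supremum and the total variation of the product are therefore at most $Ce^{\alpha\zeta+(\alpha-\zeta)_+^2/2}$. Integration by parts bounds the contribution of these regions by
$$CM\sqrt{\zeta/\omega}\;e^{(\alpha-\zeta)_+^2/2}.$$

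On the two intervals, substitute $x=\pm(\zeta+t/\zeta)$ with $|t|\le1$. Then $R=e^{-t-t^2/(2\zeta^2)}$, and the phase equals a constant plus $\pm(\omega/\zeta)\int_0^t(1-R)\,dt'$. The second derivative of this integral equals one at $t=0$. Uniformly in $\zeta\ge2$, it is bounded below by a positive constant, and all higher derivatives are bounded. The amplitude $Re^{\pm\alpha t/\zeta}$ equals one at $t=0$ and has $C^2$ norm at most $Ce^{3\alpha/\zeta}$. Make the phase quadratic by a change of variable, subtract the value of the amplitude at zero, and integrate by parts. The two contributions then have moduli
$$\frac{\phi(\zeta)e^{\pm\alpha\zeta}}{\sqrt{\zeta\omega}}\Big(\sqrt{2\pi}+O\big(e^{3\alpha/\zeta}\sqrt{\zeta/\omega}\big)\Big).$$

Combining the three contributions gives
$$\left|\frac{|m_h(\alpha+i\omega)|}M-\sqrt{2\pi}\right|\le\sqrt{2\pi}\,e^{-2\alpha\zeta}+C\sqrt{\zeta/\omega}\,\Big(e^{3\alpha/\zeta}+e^{(\alpha-\zeta)_+^2/2}\Big).$$
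The last term is $O(\sqrt{c_0})$ if $\zeta\ge\alpha$, and $O(e^{\alpha^2}\sqrt{\alpha/\omega})$ otherwise. It is at most one for suitable $c_0$ and $C_0$, which proves the upper bound. If $\alpha\ge1$, then $e^{-2\alpha\zeta}\le e^{-4}$, and the lower bound follows. $\square$
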